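\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\items}{\mathcal{M}}
\newcommand{\agents}{\mathcal{N}}
\newcommand{\groups}{\mathcal{G}}
\newcommand{\PS}{\mathit{PS}}
\newcommand{\APS}{\mathit{APS}}

\newtheorem{theorem}{Theorem}[subsection]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[subsection]
\newtheorem{fact}{Fact}[subsection]
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}

\title{On a greedy rule for sharing chores among nested groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the allocation of indivisible items to agents with identical additive valuations, when fairness is owed to every group in a laminar family. Feige and Tahan proved that for chores, one can efficiently find an allocation in which each group bears at most twice its anyprice share. We give a proof of a few lines that does away with their recursion over the hierarchy. The chores are handed out in any order, each to any agent none of whose groups has yet exceeded its proportional share. Such an agent exists because the maximal groups that have exceeded their share are disjoint.

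Running the same argument on rounded costs improves the factor from $2$ to $5/3$, which answers a question of Feige and Tahan. For goods in the same setting, where they showed that no ratio better than $O(1/\sqrt n)$ can be guaranteed with $n$ agents, we give a short example that yields $O(1/n)$.
\end{abstract}

\section{Introduction}

When an organization distributes unwanted tasks, such as night shifts or committee duties, the burden is felt at several levels. An employee may be overworked, and so may a team or a department. Feige and Tahan~\cite{FT22} model this by a list of \emph{protected groups} of agents. Items go to individual agents, and the total that each protected group receives is compared with a share determined by the relative size of the group. Treating every individual well does not suffice.

\begin{example}
{\bf Individuals and teams.} There are $k$ disjoint teams of $k$ agents each, and $k$ chores of cost~$1$. Give one chore to each member of the first team. No agent has more than one chore, which is the best possible. Yet the first team does $k$ chores, although one chore per team would have been enough.
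\end{example}

Suppose that the groups are nested, as individuals, teams and departments are, and that all agents agree on the cost of each chore. Feige and Tahan show that all groups can then be kept within a factor of two of their anyprice shares, however deep the hierarchy is. They contrast this with goods, for which no constant factor is possible. Our main purpose is to give a simpler proof of their theorem on chores.

\subsection{Definitions}

An instance consists of a set $\agents$ of $n$ agents, a nonempty finite set $\items$ of indivisible items, and a \emph{reference family} $\groups$ of nonempty subsets of $\agents$, the protected groups. Throughout the paper valuations are \emph{identical and additive}: there is one function $v:\items\to\mathbb{R}_{\ge0}$, and every agent evaluates a bundle $B$ by $v(B)=\sum_{e\in B}v(e)$. This is a value if the items are goods, and a cost if they are chores.

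The family $\groups$ is \emph{laminar} if any two of its groups are disjoint or one contains the other. A laminar family is \emph{2-hierarchical} if $|H|\ge 2|G|$ whenever $G\subsetneq H$ are both in the family.

An \emph{allocation} $A=(A_1,\dots,A_n)$ partitions all of $\items$ among the agents. Group $G$ then holds the bundle $A_G=\bigcup_{i\in G}A_i$. The \emph{entitlement} of $G$ is $b_G=|G|/n$, and its \emph{proportional share} is $\PS(G)=b_G\,v(\items)$.

\begin{definition}[anyprice share~\cite{BEF21,FT22}]
Let $p$ range over the price functions $p:\items\to\mathbb{R}_{\ge0}$ with total price $p(\items)=1$. The \emph{anyprice share} of $G$ is
\begin{align*}
\APS(G)&=\min_p\ \max\{v(B): B\subseteq\items,\ p(B)\le b_G\} &&\text{for goods,}\\
\APS(G)&=\max_p\ \min\{v(B): B\subseteq\items,\ p(B)\ge b_G\} &&\text{for chores.}
\end{align*}
\end{definition}

An allocation of goods \emph{$\rho$-approximates the APS} if $v(A_G)\ge\rho\cdot\APS(G)$ for all $G\in\groups$. For chores the requirement is $v(A_G)\le\rho\cdot\APS(G)$ for all $G\in\groups$.

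\subsection{Our results}

Theorem~\ref{thm:two} is the theorem of Feige and Tahan~\cite[Theorem~2.5.2]{FT22}: for chores with identical additive valuations and a laminar family, a $2$-approximation to the APS exists and can be found in polynomial time.

The original proof completes the family to a tree and passes bundles from the root to the leaves. Each internal node sets one chore aside, fills all its children but one up to proportional shares of what is left of its bundle, and gives the rest to its last child. An induction over the levels, with a separate case for the last child, shows that the errors do not accumulate. Our proof gives each group one fixed threshold, its proportional share, and stops giving chores to a group that has passed it. The only thing to check is that some agent can always take the next chore, and this takes one line of counting. There is no tree and no induction over levels.

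We add two results for the same setting (see Table~\ref{table:results}). Neither is used in the proof of Theorem~\ref{thm:two}.
\begin{itemize}
\item For chores, \cite{FT22} asks whether a ratio below $2$ is achievable. Theorem~\ref{thm:fivethirds} achieves $5/3$ in polynomial time.
\item For goods, Theorem~\ref{thm:goods} strengthens the negative result~\cite[Theorem~2.3.2]{FT22} from $O(1/\sqrt n)$ to $O(1/n)$. Like the original example, ours has a 2-hierarchical family of at most $n$ groups.
\end{itemize}

\begin{table}[hbt]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Feige and Tahan & this paper\\
\hline
goods: no guarantee better than & $O(1/\sqrt n)$ & $O(1/n)$\\
\hline
chores: guaranteed in polynomial time & $2$ & $5/3$\\
\hline
\end{tabular}
\caption{Ratios to the APS for identical additive valuations and laminar families.}
\label{table:results}
\end{table}

\subsection{Related work}

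\subsubsection*{Chores for Individual Agents}

The anyprice share is due to Babaioff, Ezra and Feige~\cite{BEF21}. The closest predecessor of our rule is the \emph{bid-and-take} algorithm of Li, Li and Wu~\cite[Section~4]{LLW21} for individual agents with arbitrary entitlements. It deactivates an agent once her cost exceeds her proportional share, and thereby $2$-approximates the APS. We take the stopping rule and the passage to the APS from there. What we add is the observation that, with identical valuations, the rule can be imposed on all groups of a laminar family at once.

Bounding a load by an average plus the last item goes back to Graham's analysis of list scheduling~\cite{Graham66}. Our proof of the ratio $5/3$ uses two more classical devices: taking the largest item first~\cite{Graham69}, and replacing sizes by weights, as in the analysis of bin packing~\cite{JDUGG74}. For individual agents with arbitrary entitlements, a ratio below $2$ was obtained by Feige and Huang~\cite{FH22}, who do not need the valuations to be identical.

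\subsubsection*{Allocation in Hierarchies}

Recent work allocates one item at a time by walking down a tree, always to the child with the least load relative to its entitlement. Schmidt-Kraepelin, Suksompong and Wijaya~\cite[Section~4]{SSW25} prove that for identical items this satisfies upper quota, by showing that relative loads do not increase along the walk. Lucet, Benabbou, Beynier and Maudet~\cite[Theorem~1]{LBBM26}, extending Scarlett, Teh and Zick~\cite{STZ23}, use the walk for goods with identical valuations, and bound the envy between siblings. These results do not concern the APS, but the latter algorithm and the former analysis can be combined into another proof of Theorem~\ref{thm:two}. That proof still has to complete the family to a tree, compare siblings, and chain inequalities from level to level. Ours needs none of these steps.

\subsection{Notation and terminology}

\begin{itemize}
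\item A \emph{group} always means a member of $\groups$, and \emph{maximal} refers to inclusion.
\item Functions on items, such as prices and weights, are extended to bundles by summation.
\item While an algorithm runs, $A_G$ is the set of items given to members of $G$ so far. Shares always refer to the full set $\items$.
\item In statements on running time, costs are rational numbers given in binary.
\end{itemize}

\section{Detailed results and their proofs}

\subsection{Preliminaries}

We use two standard lower bounds on the APS (see~\cite{BEF21} and~\cite[Lemma~4.4]{LLW21}), and include their proofs.

\begin{fact}\label{fact:goods}
For goods, if $b_G\ge 1/r$ and $\items$ can be partitioned into $r$ bundles of value at least $x$ each, then $\APS(G)\ge x$.
\end{fact}

\begin{proof}
Under any prices, the cheapest of the $r$ bundles has price at most $1/r\le b_G$.
\end{proof}

\begin{fact}\label{fact:chores}
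For chores, $\APS(G)\ge\PS(G)$, and $\APS(G)\ge v(e)$ for every chore $e$.
\end{fact}

\begin{proof}
We may assume that $v(\items)>0$. Under the prices $v/v(\items)$, every bundle of price at least $b_G$ costs at least $\PS(G)$. If instead $e$ has price $1$, then every bundle of price at least $b_G>0$ contains $e$.
\end{proof}

\subsection{Goods}

As in~\cite{FT22}, the example below leaves one group without a large good, and uses smaller groups elsewhere to tie up most of the small goods. The gain comes from using groups of constant size.

\begin{theorem}\label{thm:goods}
For every $n\ge4$ there is an instance with $n$ agents, indivisible goods, identical additive valuations and a 2-hierarchical family of at most $n$ groups, in which no allocation $\frac{32}{n}$-approximates the APS.
\end{theorem}

\begin{proof}
Let $k=\lfloor n/4\rfloor$. Take $k$ disjoint quadruples of agents, split each into two pairs, and protect these $3k$ sets. There are $2k+2$ goods: $k-1$ large ones of value $n$, and $k+3$ small ones of value $1$.

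Apply Fact~\ref{fact:goods}. A pair has entitlement at least $\frac1{2k+2}$, so its APS is at least $1$. A quadruple has entitlement at least $\frac1{k+1}$. Taking each large good alone and splitting the small goods into two nearly equal halves gives $k+1$ bundles, so its APS is at least $\frac{k+2}{2}>\frac n8$.

An allocation with a positive ratio gives every pair a good. Some quadruple gets no large good, and the $2k-2$ pairs outside it leave it at most four goods. Its value is therefore at most $4$, which is less than $\frac{32}n$ times its APS.
\end{proof}

\subsection{Chores}

\begin{theorem}[Feige and Tahan~\cite{FT22}]\label{thm:two}
For indivisible chores with identical additive valuations and a laminar reference family, an allocation that $2$-approximates the APS exists and can be computed in polynomial time.
\end{theorem}

\begin{proof}
Hand out the chores one at a time, in any order. Call a group $G$ \emph{overloaded} if currently $v(A_G)>\PS(G)$, and give the next chore to any agent who is in no overloaded group.

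Such an agent exists. Otherwise the maximal overloaded groups $G_1,\dots,G_r$, which are disjoint by laminarity, partition $\agents$, and we get the contradiction
\[
v(\items)\ \ge\ \sum_{j=1}^r v(A_{G_j})\ >\ \sum_{j=1}^r\frac{|G_j|}{n}\,v(\items)\ =\ v(\items).
\]
One pass over the groups finds such an agent, so the running time is polynomial.

A group that receives no chore has cost $0$. Any other group $G$ was not overloaded just before it received its last chore $e$. By Fact~\ref{fact:chores}, its final cost is at most $\PS(G)+v(e)\le 2\cdot\APS(G)$.
\end{proof}

\begin{remark}
If the chores are handed out from most to least costly, then the last chore of a group is its least costly one. Every group then meets its proportional share after the removal of \emph{any} one of its chores.
\end{remark}

To go below $2$, we run the same argument on integer weights that also serve as prices. A group that is below its threshold is then a full unit of weight short of every bundle that it could choose at these prices.

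\begin{theorem}\label{thm:fivethirds}
For indivisible chores with identical additive valuations and a laminar reference family, an allocation that $\frac53$-approximates the APS exists and can be computed in polynomial time.
\end{theorem}

\begin{proof}
Hand out the chores from most to least costly. Chores of cost $0$ come last and may go to anyone. We show how to place the next chore $f$, with $v(f)>0$, so that every group $G$ that receives it has cost at most $\frac53\APS(G)$ afterwards. This suffices, as the costs of the other groups do not change.

Scaling $v$ scales all costs and shares alike, so for this step we may assume that $v(f)=1$. Define the \emph{weight} $w(e)=\lceil\frac43v(e)\rceil$ for $f$ and for the chores before it, and $w(e)=0$ for the later chores. For $x\ge1$ we have $2\le\lceil\frac43x\rceil\le2x$: the ceiling equals $2$ if $x\le\frac32$, and is less than $\frac43x+1\le2x$ otherwise. Hence every chore already handed out has weight at least $2$, and $w(B)\le2v(B)$ for every bundle $B\subseteq\items$.

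Call a group $G$ \emph{heavy} if $w(A_G)\ge b_G\,w(\items)$. The maximal heavy groups are disjoint. If they covered $\agents$, the chores handed out would weigh at least $w(\items)$, which is impossible because $f$ is not among them. Give $f$ to an agent who is in no heavy group. Computing the weights and finding this agent take polynomial time.

Let $G$ contain this agent, and let $k<b_G\,w(\items)$ be the weight that $G$ held before receiving $f$. If $k=0$, then $G$ now holds only $f$, and $v(f)\le\APS(G)$ by Fact~\ref{fact:chores}. Otherwise $k\ge2$. Under the prices $w/w(\items)$, every bundle $B$ of price at least $b_G$ has $w(B)>k$. Weights are integers, so $2v(B)\ge w(B)\ge k+1$. Thus $\APS(G)\ge\frac{k+1}2$. The earlier chores of $G$ cost at most $\frac34k$, so its new cost is at most
\[
\frac34k+1\ =\ \frac53\cdot\frac{k+1}{2}-\frac{k-2}{12}\ \le\ \frac53\,\APS(G).\qedhere
\]
\end{proof}

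\section{Discussion, open questions, possible extensions}

Our proofs for chores use the entitlements only through the facts that they are positive and sum to $1$ over any partition of $\agents$ into groups. Theorems~\ref{thm:two} and~\ref{thm:fivethirds} therefore also hold if the agents have arbitrary positive rational entitlements $b_i$ that sum to $1$, and $b_G=\sum_{i\in G}b_i$.

Laminarity is used only to extract a partition from a collection of groups that covers $\agents$. Without it, the greedy rule can get stuck. Take three agents, the groups $\{1,2\}$ and $\{2,3\}$, and four chores of cost $1$. The rule of Theorem~\ref{thm:two} may give the first three chores to agent $2$, after which both groups are overloaded.

We do not claim that $5/3$ is optimal. The best ratio for chores with identical additive valuations and a laminar family remains to be determined.

\end{document}
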